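\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\begin{frontmatter}

\title{A short proof of the accuracy of recursive simplex stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Deffuant's theorem on recursive simplex stars (resistars), which approximate a manifold $M$ cutting $[0,1]^d$ into two parts from labels computed on a grid of step $\epsilon$. We assume that the section of $M$ by each $i$-dimensional face of the cube, the cube included, has reach larger than $\sqrt{i}\,\epsilon$, and that each boundary point is computed with at least $-\log_2\epsilon$ dichotomies. Then, in cubes as in Kuhn simplices, the Hausdorff distance between $M$ and its approximation is at most $(\sqrt d/2+d/(4r_{\min}))\,\epsilon^2$, where $r_{\min}$ is the smallest of these reaches. One estimate on the misclassified points bounds both halves of the Hausdorff distance. A continuous function replaces the combinatorial study of the two sides of the approximation, and one maximisation replaces the induction which dealt with the boundary of the cube.
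\end{abstract}

\begin{keyword}
simplex star \sep Hausdorff distance \sep reach
\end{keyword}

\end{frontmatter}

%=======================================================
\section{Introduction.}
%=======================================================

This paper considers two questions about a manifold $M$ which cuts $X=[0,1]^d$ into two labelled parts, and about its approximation by recursive simplex stars on a grid of step $\epsilon$:
\begin{itemize}
\item How far from $M$ can a misclassified point be?
\item How can the Hausdorff distance between $M$ and its approximation be deduced from the answer, up to the boundary of $X$?
\end{itemize}

Recursive simplex stars, or resistars, are a relative of the marching cubes \cite{Lorensen1987}, introduced by Deffuant \cite{Deffuant2017} with viability algorithms in view. Theorem 1 of \cite{Deffuant2017} states that their Hausdorff distance to $M$ is $\mathcal{O}(d\epsilon^2)$, under conditions on the number of dichotomies and on the reach of $M$ and of its sections by the faces of $X$. The proof given there is the only one that we know. It first shows that the approximation separates $X$, by decomposing its sides into polytopes and matching their facets case by case. It then compares both surfaces with tangent hyperplanes, fits grid facets into tangent balls, and treats the boundary of $X$ by an induction on $d$ for each half of the Hausdorff distance.

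Several related estimates are available:
\begin{itemize}
\item Boissonnat and Wintraecken \cite{Boissonnat2022} bound the distance between the zero sets of a smooth function and of its piecewise linear interpolation. This construction uses the values of the function, whereas resistars only use labels.
\item Attali, Lieutier and Salinas \cite{Attali2013} and Khoury and Shewchuk \cite{Khoury2019} show that the convex hull of nearby points of a manifold of positive reach is quadratically close to it. This concerns one half of the Hausdorff distance. For the other half, \cite{Khoury2019} assumes that the nearest point map sends the mesh onto the manifold.
\item Jacobson \cite{Jacobson2026} obtains a sharp first order offset for the marching cubes. He encloses one side of the mesh in the convex hull of grid vertices and edge crossings, and then bounds a variance in the cube.
\end{itemize}

Our answer to the first question combines the last two ideas. The main simplification is in the answer to the second one. A misclassified point can be pushed away from $M$ for as long as it has not met the approximation. Since it cannot get far from $M$, it meets the approximation soon. If the distance to $M$ is measured within the smallest face of $X$ containing the point, it does not drop when the point reaches the boundary of $X$, so this boundary needs no separate treatment. We carry out the pushing in one step, with the maximisation familiar from Ekeland's variational principle \cite{Ekeland1974}.

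The resulting proof has the following features:
\begin{itemize}
\item It uses no result of \cite{Deffuant2017}. The only theorem quoted is the tangent ball property of sets of positive reach \cite{Federer1959}, on which the original proof also relies.
\item It weakens the condition on the reach in an $i$-dimensional face from $\sqrt2\,i\epsilon$ to $\sqrt i\,\epsilon$, and it gives an explicit constant.
\end{itemize}

Section 2 defines the approximation and expresses it as a zero set. Section 3 proves the theorem. Section 4, which is not used in this proof, extends the bound to a manifold cutting the whole space, whose reach is measured before restriction to $X$. Section 5 discusses the result.

%=======================================================
\section{Resistars in cubes and in Kuhn simplices.}
%=======================================================

We say that a closed set $M\subset X$ \emph{cuts $X$ into two parts} if $X-M$ is the disjoint union of two non-empty relatively open sets, labelled $-1$ and $+1$, and every point of $M$ is a limit of points of each label. The last condition says that the label changes across $M$. It appears in \cite{Deffuant2017} as the existence of a positive and a negative tangent ball at each point of $M$. We write $\mathcal{M}(x)$ for the label of $x$, and $\mathcal{M}(x)=0$ on $M$. A convex subset of $X$ which misses $M$ has a single label.

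Let $G$ be the regular grid of $n_G^d$ points in $X$, of step $\epsilon=1/(n_G-1)$. As in \cite{Deffuant2017}, no grid point lies on $M$. We use the following notations:
\begin{itemize}
\item $[A]$ is the convex hull of a finite set $A$, and $\bar A$ is its barycentre;
\item $\mathcal{B}(c,r)$ is the open ball of centre $c$ and radius $r$;
\item A \emph{cell} is a face, of any dimension from $0$ to $d$, of a grid cube (first variant) or of a simplex of the Kuhn triangulation of the grid (second variant).
\end{itemize}
The Kuhn simplices of a cube are the $d!$ pieces obtained by fixing the order of the coordinates, measured from its lowest vertex. In both variants, cells meet along common faces. Each $i$-dimensional face of $X$ is a union of cells, each of which lies in an $i$-dimensional cube of side $\epsilon$.

%-------------------------------------------------------
\subsection{Boundary points and approximation.}
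%-------------------------------------------------------

Consider an edge whose ends have opposite labels. A dichotomy keeps a half of it with $\mathcal{M}=+1$ at one end and $\mathcal{M}\le0$ at the other. The \emph{boundary point} of the edge is the midpoint of the segment left after $q$ dichotomies, so it is interior to the edge. This last segment meets $M$, and edges have length at most $\sqrt d\,\epsilon$. Hence, if $q\ge-\log_2\epsilon$, the edge contains a point of $M$ whose distance to the boundary point is at most
\begin{equation}
\delta=\frac{\sqrt d}{2}\,\epsilon^2 .
\label{eq:delta}
\end{equation}
For a cell $S$, let $B(S)$ be the set of boundary points on its edges, and let $V_+(S)$ and $V_-(S)$ be the sets of its vertices of each label.

\begin{definition}[\cite{Deffuant2017}]
The resistar approximation $R$ of $M$ is the union of the simplices $[\bar B(S_1),\dots,\bar B(S_d)]$ over all chains of cells $S_1\subset\dots\subset S_d$ with $\dim S_k=k$ and $B(S_1)\neq\emptyset$.
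\label{def:resistar}
\end{definition}

%-------------------------------------------------------
\subsection{A continuous classification function.}
%-------------------------------------------------------

The classification algorithm of \cite{Deffuant2017} projects a point repeatedly from $\bar B(S)$ to the boundary of the current cell $S$. Keeping track of the ratios of these projections turns it into a continuous function.

\begin{proposition}
There is a continuous function $\varphi:X\to[-1,1]$, equal to $\mathcal{M}$ on the grid points, whose zero set is $R$, and such that for every cell $S$ and every $x\in S$:
\begin{equation}
\varphi(x)\le0\Rightarrow x\in[V_-(S)\cup B(S)],\qquad
\varphi(x)\ge0\Rightarrow x\in[V_+(S)\cup B(S)].
\label{eq:hull}
\end{equation}
\label{prop:phi}
\end{proposition}

\textbf{Proof.}
We define $\varphi$ on the cells by increasing dimension. If $B(S)=\emptyset$, all the vertices of $S$ have the same label, and $\varphi$ takes this constant value on $S$.

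Otherwise, $\bar B(S)$ is in the relative interior of $S$. Indeed, let $T$ be a facet of $S$. In a cube as in a simplex, the edges not contained in $T$ connect all the vertices. One of them therefore carries a boundary point. This point is outside $T$, and hence so is $\bar B(S)$. We can thus extend $\varphi$ continuously from the relative boundary $\partial S$ to $S$ by setting
\begin{equation}
\varphi\big((1-t)\bar B(S)+tu\big)=t\,\varphi(u),\qquad u\in\partial S,\quad 0\le t\le1 .
\end{equation}
The zeros of $\varphi$ in $S$ are $\bar B(S)$ and the segments joining it to the zeros in $\partial S$. Unfolding this recursion gives definition \ref{def:resistar}. Finally, a point of $S$ other than $\bar B(S)$ lies between $\bar B(S)$ and a point $u$ of a facet at which $\varphi$ has the same sign. So (\ref{eq:hull}), which is clear when $B(S)=\emptyset$, passes from the facets to $S$.
$\square$

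%=======================================================
\section{Accuracy of the resistar approximation.}
%=======================================================

The Hausdorff distance $d_H(M,R)$ is the smallest number such that every point of either set is within this distance of the other set. A closed set $A$ has \emph{reach} at least $r$ if every $x\in\mathbb{R}^d$ with $\dist(x,A)<r$ has a unique nearest point in $A$. We set $\dist(x,\emptyset)=+\infty$, so the empty set has infinite reach.

The \emph{tangent ball property} \cite[Theorem 4.8]{Federer1959} is the following. If $A$ has reach at least $r$, if $0<\dist(x,A)<r<\infty$ and if $y$ is the point of $A$ nearest to $x$, then
\begin{equation}
\mathcal{B}(c,r)\cap A=\emptyset,\qquad\text{where }c=y+r\,\frac{x-y}{\|x-y\|}.
\label{eq:ball}
\end{equation}

\begin{theorem}
Let $M\subset X$ cut $X$ into two parts and contain no grid point. Suppose that for every face $F$ of $X$ of dimension $i\ge1$, including $X$, the set $M\cap F$ has reach at least $r_F$, where $\sqrt i\,\epsilon<r_F<\infty$. Suppose also that $q\ge-\log_2\epsilon$. Then, in cubes as in Kuhn simplices,
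\begin{equation}
d_H(M,R)\le\eta,\qquad\text{where }\eta=\left(\frac{\sqrt d}{2}+\max_F\frac{\dim F}{4r_F}\right)\epsilon^2 .
\end{equation}
In particular $d_H(M,R)=\mathcal{O}(d\epsilon^2)$, with a constant depending only on $r_{\min}=\min_F r_F$.
\label{th:accuracy}
\end{theorem}

Since $\sqrt2\,i\epsilon>\sqrt i\,\epsilon$, this contains Theorem 1 of \cite{Deffuant2017}. Paragraph \ref{sec:lemma} proves one lemma, from which paragraphs \ref{sec:first} and \ref{sec:second} deduce the two halves of the bound.

%-------------------------------------------------------
\subsection{Lemma on the misclassified points.}
%-------------------------------------------------------
\label{sec:lemma}

For $x\in X$, let $F_x$ be the smallest face of $X$ containing $x$. Define
\begin{equation}
g(x)=\dist(x,M\cap F_x),\qquad E=\{x\in X:\varphi(x)\mathcal{M}(x)\le0\}.
\end{equation}
The function $g$ vanishes exactly on $M$. It is upper semicontinuous, because every $x'\in X$ close enough to $x$ has $F_{x'}\supset F_x$, and so $g(x')\le g(x)+\|x'-x\|$. The set $E$ consists of $M$, $R$ and the misclassified points. It is compact, because $\varphi\mathcal{M}>0$ is an open condition.

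\begin{lemma}
Under the hypotheses of theorem \ref{th:accuracy}:
\begin{enumerate}
\item[(a)] $g\le\eta$ on $E$;
\item[(b)] Every $x\in E-M$ is a limit of points $x'\neq x$ of $X$ such that $g(x')\ge g(x)+\|x'-x\|$.
\end{enumerate}
\label{lem:error}
\end{lemma}

\textbf{Proof.}
As $g=0$ on $M$, consider $x\in E-M$. By symmetry, assume that $\mathcal{M}(x)=+1$ and $\varphi(x)\le0$. Then $x$ is not a grid point, so $F=F_x$ has dimension $i\ge1$. Let $S\subset F$ be a cell containing $x$.

By (\ref{eq:hull}), $x$ is a convex combination of negative vertices and boundary points of $S$. Replace each of these boundary points by the point of $M$ given by (\ref{eq:delta}). We get a convex combination
\begin{equation}
p=\sum_j\lambda_jp_j,\qquad p_j\in S,\quad\mathcal{M}(p_j)\le0,\quad\|x-p\|\le\delta .
\end{equation}
The segment $[x,p_1]$ meets $M$, so $0<g(x)\le\sqrt i\,\epsilon<r_F$. Applied to $M\cap F$, property (\ref{eq:ball}) gives a point $c$ in the affine hull of $F$ such that
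\begin{equation}
\|x-c\|=r_F-g(x)>0,\qquad\mathcal{B}(c,r_F)\cap M\cap F=\emptyset .
\label{eq:centre}
\end{equation}

(a) The convex set $\mathcal{B}(c,r_F)\cap F$ misses $M$ and contains $x$. It is therefore positive, and contains no $p_j$. For every point $a$ we have
\begin{equation}
\sum_j\lambda_j\|p_j-a\|^2=\|p-a\|^2+\sum_j\lambda_j\|p_j-p\|^2 .
\end{equation}
Taking for $a$ the centre of an $i$-dimensional cube of side $\epsilon$ containing $S$ shows that the last sum is at most $i\epsilon^2/4$. Taking $a=c$ then gives $\|p-c\|^2\ge r_F^2-i\epsilon^2/4$, whence $\|p-c\|\ge r_F-i\epsilon^2/(4r_F)$. Therefore
\begin{equation}
g(x)=r_F-\|x-c\|\le\delta+r_F-\|p-c\|\le\delta+\frac{i\epsilon^2}{4r_F}\le\eta .
\end{equation}

(b) The point $x$ is in the relative interior of $F$, and so is every $x'\in[x,c]$ close enough to $x$. By (\ref{eq:centre}), $g(x')\ge r_F-\|x'-c\|=g(x)+\|x'-x\|$.
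$\square$

%-------------------------------------------------------
\subsection{Distance from the approximation to $M$.}
%-------------------------------------------------------
\label{sec:first}

Every $x\in R$ belongs to $E$, so $\dist(x,M)\le g(x)\le\eta$.

%-------------------------------------------------------
\subsection{Distance from $M$ to the approximation.}
%-------------------------------------------------------
\label{sec:second}

Near a point of $M-R$, the sign of $\varphi$ is constant while both labels occur. Such a point is thus a limit of points of $E-M$, and it suffices to show that every $x_0\in E-M$ is within $\eta$ of $R$. Consider
\begin{equation}
K=\{x\in E:\ g(x)\ge g(x_0)+\|x-x_0\|\}.
\end{equation}
This set contains $x_0$. Since $g$ is upper semicontinuous, $K$ is compact and $g$ attains its maximum over $K$ at some point $x$. We have $g(x)\ge g(x_0)>0$, so $x\notin M$.

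Suppose that $x\notin R$. Then $\varphi\mathcal{M}<0$ on a neighbourhood of $x$ in $X$. Lemma \ref{lem:error}(b) gives a point $x'\ne x$ of this neighbourhood with
\begin{equation}
g(x')\ge g(x)+\|x'-x\|\ge g(x_0)+\|x'-x_0\| .
\end{equation}
Thus $x'\in K$ and $g(x')>g(x)$, a contradiction. Hence $x\in R$, and $\|x-x_0\|\le g(x)\le\eta$ by lemma \ref{lem:error}(a). Theorem \ref{th:accuracy} is proved.
$\square$

%=======================================================
\section{Manifolds which continue outside the cube.}
%=======================================================

Since $R\subset X$, the Hausdorff distance can only tend to $0$ for the part of a manifold which lies in $X$. The proof in \cite{Deffuant2017} nevertheless lets the manifold continue outside $X$, and one may wish to measure the reach on the whole manifold $N$ rather than on $M=N\cap X$. This changes only the constant. Cutting $\mathbb{R}^d$ into two parts is defined as it was for $X$.

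\begin{proposition}
Let $N$ cut $\mathbb{R}^d$ into two parts and have reach at least $r>0$. Suppose that $N\cap F$ has reach at least $r_F>0$ for every face $F$ of $X$ with $1\le\dim F<d$. Then $N\cap X$ has reach at least $\rho=\min\{1/2,\ r/4,\ \min_F r_F\}$.
\label{prop:clip}
\end{proposition}

\textbf{Proof.}
We first recall the usual bound on the variation of the normal (compare \cite{Khoury2019}). Let $y\in N$. Applying (\ref{eq:ball}) to points of each label which tend to $y$ gives, in the limit, a positive and a negative ball of radius $r$ with $y$ on their boundaries. Being disjoint, they have centres $y\pm rn$ for a unit vector $n$. For another point $y'\in N$, with vector $n'$, balls of opposite labels are again disjoint, so $\|r(n+n')\pm(y-y')\|\ge2r$. Adding the squares gives $\|n-n'\|\le\|y-y'\|/r$.

Now suppose that a point $z$ has two nearest points $y\ne y'$ in $N\cap X$, at distance $t<\rho$, and let $\ell=\|y-y'\|\le2t<1$. These points lie neither on a common facet $F$, as $t<r_F$, nor on opposite facets, as $\ell<1$. Hence $I=\{k:0<y_k<1\}$ and $I'=\{k:0<y'_k<1\}$ cover $\{1,\dots,d\}$. The convex set $W=\mathcal{B}(z,t)\cap X$ misses $N$, and by symmetry we assume that it is positive.

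Let $w$ be a vector supported on $I$ with $\|w\|<\ell^2/(2t)$, and let $u=y'-y-w$. Then $u\cdot(z-y)\ge\ell^2/2-t\|w\|>0$, so $y+su\in W$ for small $s>0$. These points avoid the negative ball at $y$, which forces $n\cdot u\ge0$. Since $y'$ avoids the positive ball at $y$, we get
\begin{equation}
n\cdot w\le n\cdot(y'-y)\le\frac{\ell^2}{2r}.
\end{equation}
Taking the supremum over $w$ gives $\|n_I\|\le t/r$, where $n_I$ is the restriction of $n$ to the coordinates in $I$. Likewise $\|n'_{I'}\|\le t/r$. Therefore $1\le\|n_I\|+\|n'_{I'}\|+\|n-n'\|\le4t/r<1$, a contradiction.
$\square$ \vspace{0.5 cm}

Suppose in addition that $r>\sqrt d\,\epsilon$, and that $M=N\cap X$ satisfies the hypotheses of theorem \ref{th:accuracy}, except possibly the reach condition for $F=X$. Then
\begin{equation}
d_H(N\cap X,R)\le\left(\frac{\sqrt d}{2}+\frac d\rho\right)\epsilon^2 .
\end{equation}
If $\sqrt d\,\epsilon<\rho$, this follows from theorem \ref{th:accuracy} with $r_X=\rho$. On coarser grids, every point of $R$ lies in a cell meeting $M$, so it is within $\sqrt d\,\epsilon\le d\epsilon^2/\rho$ of $M$. For the other half, lemma \ref{lem:error} and paragraph \ref{sec:second} hold unchanged when $N$ and $r$ replace $M\cap X$ and $r_X$ for the face $X$.

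%=======================================================
\section{Discussion - conclusion}
%=======================================================

Section 3 uses the resistars only through proposition \ref{prop:phi}. Theorem \ref{th:accuracy} therefore holds for any other way of joining the boundary points, provided that the surface obtained is the zero set of a continuous function satisfying (\ref{eq:hull}). This explains why the two variants have the same proof, although the one in cubes need not produce a manifold.

The bound involves a maximum over the faces of $X$ rather than a sum over their dimensions. The reason is that the displacement in paragraph \ref{sec:second} is controlled by the growth of the single function $g$, whichever faces contain $x_0$ and $x$.

For resistars in cubes, the linear dependence on $d$ cannot be improved. Take a sphere of radius $r$ interior to $X$ and centred on an axis of a grid cube, which separates the vertices of the two facets orthogonal to this axis. It crosses $2^{d-1}$ parallel edges, and the barycentre of the crossings is at distance $r-\sqrt{r^2-(d-1)\epsilon^2/4}\ge(d-1)\epsilon^2/(8r)$ from the sphere. When $q\ge-\log_2\epsilon$, the barycentre of the boundary points of this cube, which belongs to $R$, is within $\epsilon^2/2$ of that point.

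\end{document}
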